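# The Shape of Discrete Threshold Learning Curves

Claude

*Autonomous unpublished manuscript*

The learning curves of a threshold detector trained by error correction are analyzed for finite increments. Sklansky and Bershad proved that, in the limit of infinitesimal increments, the curve is monotonic or single-peaked when the two constituent densities cross once. They conjectured the same for finite increments.

For fixed increments the conjecture is proved, over the whole infinite training period, in two cases: (a) the increment is arbitrary, the observations are stochastically ordered, and training starts where one kind of error is impossible; (b) the densities are smooth and cross transversally, training starts anywhere but at the equal-error point, and the increment is sufficiently small.

For time-varying increments the conjecture is false. With densities and starting point as in (b), and with small, regularly decreasing increments such as power laws, the exact sequence of rises and falls is determined, apart from two borderline cases. An explicit sign condition decides whether the curve has one more turning point than its limit. For Gaussian densities with equal variances and unequal priors, decreasing increments of order $1/n$ can produce infinitely many peaks.

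## 1. INTRODUCTION

We present a theory of the shape of the learning curve of a discrete threshold learning process, or TLP. The learning shape theorem of Sklansky and Bershad [1] concerns the continuous TLP, in which the threshold moves deterministically. The first open problem of [1] asks whether it holds for the actual random process. Theorems 1 and 2 below extend it to two classes of fixed-increment procedures. Theorem 3 gives the statement that replaces it for regularly decreasing increments. Theorem 4 shows that the number of peaks has no general bound.

Earlier theories approximate the values of the learning curve. The model is due to Kac [2], and Norman [3] developed its small-increment limit theory. For stochastic gradient methods there are error estimates uniform in time [4] and expansions of the stationary bias [5]. Such additive estimates do not determine the shape, because the successive differences of the curve eventually become smaller than the error. We estimate the differences themselves, with errors that decay along with the leading terms. Oscillating learning curves are known for a different kind of learner, the empirical risk minimizer [6].

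Theorem 1 applies Karlin's method [7] of total positivity in time and state to the difference operator of the TLP. The other proofs use moment recursions in the manner of Chung [8]. They also use three standard devices from dynamical systems: invariant cones, Koenigs' linearizing coordinate, and an inequality of Lasota–Yorke type.

### 1.1. The Threshold Learning Process

Trials are independent. On each trial a signal $i\in\{0,1\}$ and an observation $v$ have joint density $f_i(v)$, with $\int f_0=\rho\in(0,1)$. The observer guesses 1 if $v$ is at least the threshold $k$. The probabilities of a false alarm, a false rest, and a correct guess are
$$R(k)=\int_k^\infty f_0,\qquad L(k)=\int_{-\infty}^k f_1,\qquad S(k)=1-R(k)-L(k).$$
At trial $n$ the threshold $k_n$ is raised by $a_n>0$ after a false alarm, lowered by $a_n$ after a false rest, and otherwise left alone. The start $k_0$ and the increments $a_n$ are deterministic. The learning curve is $z_n=E\,S(k_n)$.

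Put $F=L-R$. The continuous learning curve is
$$Z(y)=S(V(y)),\qquad V'=-F(V),\quad V(0)=k_0 .$$
Trial $n$ corresponds to the time $y_n=a_0+\dots+a_{n-1}$.

### 1.2. Shapes and Regular Densities

The *shape* of a sequence is the list of signs of its nonzero successive differences, with equal neighbors merged. The shape of $Z$ is defined in the same way from $Z'$. A *valley* is a $-$ followed by a $+$. A curve is monotonic or single-peaked exactly when it has no valley.

The densities *cross once* if, for some $b$, we have $f_0\ge f_1$ to the left of $b$ and $f_0\le f_1$ to the right. Then $S$ is unimodal and $S\ge\min(\rho,1-\rho)$. The densities are *regular* if, in addition,

- both inequalities are strict;
- $f_0$ and $f_1$ are $C^\infty$, with bounded derivatives of every order;
- $S''(b)=f_0'(b)-f_1'(b)<0$.

For regular densities $f_0(b)=f_1(b)>0$, since otherwise both derivatives would vanish at $b$. Hence $F'=f_0+f_1>0$ everywhere. The unique zero $\theta$ of $F$ is the equal-error point, and we put $\lambda=F'(\theta)$. Since $R>0$ on $(-\infty,b]$ and $L>0$ on $[b,\infty)$, we have $R(\theta)=L(\theta)>0$.

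If $k_0\ne\theta$, then $V$ tends monotonically to $\theta$, with $|V(y)-\theta|\asymp e^{-\lambda y}$. The shape of $Z$ is $(+)$, $(-)$, or $(+,-)$, as shown in [1]. It ends in $-$ exactly when $(k_0-\theta)(b-\theta)>0$.

In all derivations with regular densities we translate the axis so that $\theta=0$.

## 2. BASIC EQUATIONS

### 2.1. Difference Equation of the Slope

For any sequence write $\dot X_n=(X_{n+1}-X_n)/a_n$. The *slope* of the learning curve is $D_n=\dot z_n$. The transition operator for the increment $a$ is $I+aG_a$, where
$$G_a\psi(x)=\frac{R(x)[\psi(x+a)-\psi(x)]+L(x)[\psi(x-a)-\psi(x)]}{a}.$$
For smooth $\psi$,
$$G_a\psi(x)=\int_0^1[R(x)\psi'(x+sa)-L(x)\psi'(x-sa)]\,ds,\qquad G_0\psi=-F\psi' .\tag{1}$$
Let $\nu_n(\psi)=E\,G_{a_n}\psi(k_n)$, so that $D_n=\nu_n(S)$. The Markov property gives
$$\dot\nu_n(\psi)=\nu_n(G_{a_n}\psi)+a_n^{-1}E\,(G_{a_{n+1}}-G_{a_n})\psi(k_{n+1}).\tag{2}$$

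### 2.2. Bounded Training Times

Fix $Y>0$, and let $n_Y$ be the first $n$ with $y_n\ge Y$. We always have $|k_n-k_0|\le y_n$. Moreover, $k_n-k_0+\sum_{j<n}a_jF(k_j)$ is a martingale with variance at most $y_n\sup_j a_j$. If $F$ is Lipschitz, Gronwall's inequality therefore gives
$$\max_{n\le n_Y}E|k_n-V(y_n)|\to0\qquad\text{as }\sup_n a_n\to0 .\tag{3}$$

**LEMMA.** *Let the densities be regular, $k_0\neq\theta$, and $Z'(Y)\ne0$. If $\sup a_n$ and $\sup|a_{n+1}/a_n-1|$ are sufficiently small, then $z_0,\dots,z_{n_Y+1}$ has the shape of $Z$ on $[0,Y]$, and $D_{n_Y}$ has the sign of $Z'(Y)$.*

*Proof.* By (1)–(3), $D_n-Z'(y_n)$ and $\dot D_n-Z''(y_n)$ tend to zero uniformly for $n\le n_Y$. The function $Z'=-F(V)S'(V)$ vanishes only where $V=b$. This happens at most once, and there $Z''=F(b)^2S''(b)<0$. So $D_n$ is strictly decreasing near that time and has the sign of $Z'$ elsewhere. If that time is 0, then $D_0<0$, because $b$ is the strict maximum of $S$. Q.E.D.

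Below, $Y$ is always taken later than any zero of $Z'$. It remains to follow the sign of $D_n$ for all $n\ge n_Y$.

## 3. FIXED INCREMENTS

In this section the densities are regular, $k_0\ne0$, and $a_n=a$ is small. Write $G=G_a$ and $P=I+aG$. Functions are defined on the lattice $k_0+a\mathbb Z$, and $\nabla u(x)=[u(x+a)-u(x)]/a$.

Let $\bar x$ be a lattice point nearest 0, and let $\eta=a\lceil a^{-1/2}\rceil$. For bounded $u$ put $v=\nabla u$ and
$$\alpha(u)=v(\bar x),\qquad \beta(u)=\frac{v(\bar x+\eta)-v(\bar x)}{\eta}+\frac{F''(0)}{\lambda}\alpha(u),\qquad \tau(u)=\sup_x\frac{|\nabla^3u(x)|}{\cosh\omega x}.$$
The constant $\omega\ge1$ is fixed in Section 3.2, and $a$ is small in terms of it.

Put $\|u\|=|\alpha|+|\beta|+\tau$ and $\ell=\nabla v(\bar x)$. Then
$$\beta=\ell+F''(0)\alpha/\lambda+O(\sqrt a)\,\tau.\tag{4}$$
Consequently $v$, $\nabla v$ and $\nabla^2v$ are $O(\|u\|)$ on each bounded interval.

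### 3.1. Equations near the Equal-Error Point

Direct subtraction gives
$$\nabla Gu(x)=R(x+a)\nabla v(x)-L(x)\nabla v(x-a)-\nabla F(x)\,v(x).$$
Hence, on each bounded interval and with errors $O(a)\|u\|$,
$$Gu=-Fv,\qquad \nabla Gu=-F\nabla v-F'v,\qquad G^2u=F\,(F\nabla v+F'v).\tag{5}$$
The third relation follows from the second, whose right side changes by $O(a)\|u\|$ between adjacent sites.

For $|x|\le1$ we have $v=\alpha+\ell x+O(x^2+a)\|u\|$ and $\nabla v=\ell+O(|x|+a)\|u\|$. Substituting in (5) and using (4), we obtain
$$\begin{aligned}
Gu(x)&=-\lambda x\alpha+O(x^2+a)\|u\|,\\
(G^2+\lambda G)u(x)&=\lambda^2x^2\beta+O(|x|^3+\sqrt a)\|u\|,\\
\nabla Gu(x)&=-\lambda\alpha-(2\lambda\ell+F''(0)\alpha)x+O(x^2+a)\|u\|.
\end{aligned}\tag{6}$$
Evaluating the last line at $\bar x$ and $\bar x+\eta$ gives
$$\alpha(Gu)=-\lambda\alpha+O(\sqrt a)\|u\|,\qquad \beta(Gu)=-2\lambda\beta+O(\sqrt a)\|u\|.\tag{7}$$

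### 3.2. Contraction of Third Differences

Let $w=\nabla^3u$. The discrete Leibniz rule gives
$$\begin{aligned}
\nabla^3Pu(x)={}&w(x)+R(x+3a)[w(x+a)-w(x)]+L(x)[w(x-a)-w(x)]\\
&-3a[\nabla L(x)-\nabla R(x+2a)]\,w(x)+a\,\mathcal E(x),
\end{aligned}\tag{8}$$
where
$$\mathcal E(x)=3\nabla^2R(x+a)\nabla v(x)+\nabla^3R(x)v(x)-3\nabla^2L(x)\nabla v(x+a)-\nabla^3L(x)v(x+2a).$$

The total coefficient of $w(x)$ in (8) is $S(x)+O(a)>0$. The operator acting on $w$ is therefore positive. It sends $\cosh\omega x$ to
$$\bigl[1-a\bigl(\omega F(x)\tanh\omega x+3F'(x)\bigr)+O_\omega(a^2)\bigr]\cosh\omega x .$$
For large $\omega$ we have $\omega F\tanh\omega x+3F'\ge\frac{11}4\lambda$ everywhere. Indeed, both terms are nonnegative, the second suffices in a neighborhood of 0, and the first suffices outside it.

The sum of $a\cosh\omega x'$ over the sites $x'$ between $\bar x$ and $x$ is at most $(2/\omega)\cosh\omega x$. Summing $w$ once and twice from $\bar x$ thus gives
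$$|\mathcal E(x)|\le C_0(|\alpha|+|\ell|+\tau/\omega)\cosh\omega x,$$
with $C_0$ independent of $\omega$. Fix $\omega$ so large that also $C_0/\omega\le\lambda/8$. By (4), for small $a$,
$$\tau(Pu)\le(1-\tfrac52\lambda a)\,\tau(u)+Ca(|\alpha|+|\beta|).\tag{9}$$

### 3.3. The Slope at Late Trials

Let $\alpha_n,\beta_n,\tau_n$ be the values of the three functionals at $u_n=P^nS$, and put $H_n=|\alpha_n|+|\beta_n|$. As $a\to0$, $\tau_0$ stays bounded and
$$(\alpha_0,\beta_0)\to\bigl(S'(0),\ S''(0)+F''(0)S'(0)/\lambda\bigr).\tag{10}$$
This limit is not zero, since $S'(0)=0$ forces $b=0$ and $S''(0)<0$.

Put $U_n=\tau_n/K$, where $K$ is a large constant. By (7) and (9),
$$\dot U\le-\tfrac52\lambda U+(C/K)H,\qquad \dot H\ge-2\lambda H-C\sqrt a\,(H+KU).$$
Take first $K$ large and then $a$ small. Theorem A1 of Appendix 1 gives $U_n\le H_n$ and $H_n>0$ for all $n$. Thus $\|u_n\|=O(H_n)$, and
$$\dot\alpha_n=-\lambda\alpha_n+O(\sqrt a)H_n,\qquad \dot\beta_n=-2\lambda\beta_n+O(\sqrt a)H_n .\tag{11}$$

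Take $Y$ so large that $x_*=V(Y)$ satisfies $|x_*|<\frac12$, and put $m=n_Y$. Since $G$ commutes with $P$,
$$D_{n+m}=E\,Gu_n(k_m),\qquad \dot D_{n+m}=E\,G^2u_n(k_m).$$
Use (6) where $|k_m|\le1$, and (5) on the rest of the bounded range of $k_m$. By (3),
$$\begin{aligned}
D_{n+m}&=-\lambda x_*\alpha_n+[O(x_*^2)+o(1)]H_n,\\
\dot D_{n+m}+\lambda D_{n+m}&=\lambda^2x_*^2\beta_n+[O(|x_*|^3)+o(1)]H_n .
\end{aligned}\tag{12}$$
The $O$-constants do not depend on $Y$, $a$ or $n$. For fixed $Y$, the terms $o(1)$ tend to zero with $a$, uniformly in $n$.

## 4. DECREASING INCREMENTS

When the increments vary, the threshold no longer stays on a lattice. We then work with finitely many moments of $\nu_n$. The densities are again regular.

### 4.1. Regular Gains

As in [1], a gain function $g$ describes the training procedure:
$$a_n=\epsilon g(t_n),\qquad t_n=t_0+n\epsilon .\tag{13}$$
Let $g$ be positive and $C^2$ on $[t_0,\infty)$, with $g\to0$ and $\int g=\infty$. Put $q=-g'/g$. We call $g$ a *regular gain of index* $r\in[0,\infty)$ if $q\ge c_0g^M$ for some $c_0>0$ and $M\ge1$, and
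$$q/g\to r,\qquad -q'/(qg)\to r\qquad(t\to\infty).$$
The gains $g=ct^{-\gamma}$ of [1], with $t_0>0$, are regular for $0<\gamma\le1$. The index is 0 if $\gamma<1$ and $1/c$ if $\gamma=1$.

In this section constants are uniform for small $\epsilon$. The symbol $o(1)$ denotes a quantity that tends to zero as $y_n\to\infty$, uniformly for small $\epsilon$. Since $y_n\le g(t_0)(t_n-t_0)$, large $y_n$ forces large $t_n$.

Put $q_n=\epsilon q(t_n)$ and $s_n=e^{-3\lambda y_n}$. Over one trial, $\log g$ and $\log q$ change by $O(a_n)$. It follows that $a_n=o(1)$, $q_n=O(a_n)$, and
$$\dot a_n=-(1+O(a_n))q_n,\quad \dot q_n=-(r+o(1))q_n,\quad \dot s_n=-(3\lambda+o(1))s_n,\quad a_n^M=O(q_n).\tag{14}$$
By Theorem A2 of Appendix 2, there is an even integer $N\ge\max(4,M+1)$ such that
$$E\sinh^Nk_n=O(\zeta_n),\qquad \zeta_n=e^{-4\lambda y_n}+a_nq_n .\tag{15}$$

### 4.2. Moment Equations

Choose a polynomial $h$ with $h(0)=0$, $h'(0)=1$, and $Fh'-\lambda h=O(x^{N+1})$ at 0. Its coefficients are found in succession, because for $j\ge2$ the $j$-th enters the coefficient of $x^j$ with the nonzero factor $(j-1)\lambda$. In particular $h''(0)=-F''(0)/\lambda$. For $1\le j\le N$ put
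$$m_j=\nu_n(h^j),\qquad \|m\|=\sum_j|m_j|,\qquad \sigma_j=L(0)\,(h^j)''(0).$$
Thus $\sigma_1=-L(0)F''(0)/\lambda$, $\sigma_2=2L(0)>0$, and $\sigma_j=0$ for $j\ge3$. We often omit the index $n$.

Let $\psi$ be smooth, with each derivative of at most polynomial growth. Write
$$\psi=\psi(0)+\sum_{j=1}^Nc_j(\psi)h^j+\tilde\psi,\qquad \tilde\psi=O(x^{N+1})\text{ at }0 .$$
Then $|\tilde\psi'(x)|\le C\sinh^Nx$ for all $x$, so $|G_a\tilde\psi|\le C(\sinh^Nx+a^N)$. By (14) and (15),
$$\nu_n(\psi)=\sum_jc_j(\psi)m_j+O(\zeta_n).\tag{16}$$

We now evaluate the two terms of (2). By (1), $G_a\psi=G_0\psi+a\psi_a$, where the derivatives of $\psi_a$ obey polynomial bounds uniformly in $a\le1$. Hence (16) holds uniformly for $\psi_a$. The choice of $h$ gives $c_j(G_0\psi)=-j\lambda c_j(\psi)$. So the first term of (2) is
$$-\lambda\sum_j jc_j(\psi)m_j+O(a_n\|m\|+\zeta_n).$$

Also by (1),
$$\partial_aG_a\psi(x)=L(0)\psi''(0)+O(a+|x|+\sinh^Nx).$$
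By (14) and (15), the second term of (2) is therefore $-(L(0)\psi''(0)+o(1))q_n$. Since $L(0)\psi''(0)=\sum_jc_j(\psi)\sigma_j$, we obtain
$$\dot\nu_n(\psi)=-\sum_jc_j(\psi)\,[j\lambda m_j+\sigma_jq_n]+o(q_n+s_n)+O(a_n\|m\|).\tag{17}$$
In particular,
$$\dot m_j=-j\lambda m_j-\sigma_jq_n+o(q_n+s_n)+O(a_n\|m\|).\tag{18}$$

From now on $c_j=c_j(S)$. Thus $c_1=S'(0)$ and $2c_2=S''(0)+S'(0)F''(0)/\lambda$.

### 4.3. Gains of Index below $\lambda$

For $0\le r<\lambda$ define
$$\kappa(r)=S''(\theta)-\frac{S'(\theta)F''(\theta)}{\lambda-r}.\tag{19}$$
Put
$$\tilde m_j=m_j+\frac{\sigma_jq_n}{j\lambda-r},\qquad B=-\sum_j\frac{c_j\sigma_j}{j\lambda-r}=-\frac{L(\theta)\,\kappa(r)}{2\lambda-r}.$$
With $\Sigma=\|\tilde m\|+q_n+s_n$, Eqs. (14) and (16)–(18) become
$$\begin{aligned}
\dot{\tilde m}_j&=-j\lambda\tilde m_j+o(\Sigma),\\
D&=\sum_jc_j\tilde m_j+Bq_n+o(\Sigma),\\
\dot D&=-\lambda\sum_jjc_j\tilde m_j-rBq_n+o(\Sigma).
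\end{aligned}\tag{20}$$

One consequence requires no smallness. Consider a single sequence of increments which, from some trial on, has the form (13) with index $r<\lambda$ and any $\epsilon>0$. Begin the above derivation at a trial so late that the increments are small. The threshold at that trial is bounded, so (14)–(20) hold, with constants depending on the sequence.

The ratio $X=(\|\tilde m\|+s_n)/q_n$ then satisfies $\dot X\le-(\lambda-r)X+o(1+X)$. Since $\sum a_n=\infty$, it tends to zero. Together with (15), this gives, for every $k_0$,
$$z_n\to S(\theta),\qquad D_n/q_n\to B .\tag{21}$$

## 5. THE DISCRETE LEARNING SHAPE THEOREMS

### 5.1. Fixed Increments of Any Size

The observations are *stochastically ordered* if
$$\frac{R(k)}{\rho}+\frac{L(k)}{1-\rho}\le1\qquad\text{for all }k.\tag{22}$$
This holds if $f_1/f_0$ is nondecreasing. It also holds if $\rho=\frac12$ and the densities cross once.

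**THEOREM 1.** *Assume (22), let $a_n=a>0$, and let $L(k_0)=0$. For every $T$, the shape of $z_0,\dots,z_{T+1}$ is a subsequence of the shape of $S(k_0),S(k_0+a),\dots,S(k_0+(T+1)a)$. If instead $R(k_0)=0$, the same holds with $-a$ in place of $a$.*

*In particular, if the densities also cross once, the learning curve is monotonic or single-peaked.*

*Proof.* By reflection we may assume $L(k_0)=0$. Let a subscript $i\ge0$ denote evaluation at $k_0+ia$, and let $P=I+aG_a$. The successive differences of $Pu$ are obtained from those of $u$ by the tridiagonal matrix
$$Q(i,i-1)=L_i,\qquad Q(i,i)=1-R_i-L_{i+1},\qquad Q(i,i+1)=R_{i+1}.$$
Since $L_0=0$,
$$z_{n+1}-z_n=(P-I)P^nS(k_0)=R_0\sum_iQ^n(0,i)\,(S_{i+1}-S_i).\tag{23}$$
For $n\le T$ we may truncate $Q$ to the indices $0,\dots,T$.

Put $\chi=(1-\rho)/\rho$. By (22),
$$Q(i,i)=(\rho-R_i)+(1-\rho-L_{i+1})\ge\chi^{-1}L_i+\chi R_{i+1}.$$
So the nonnegative matrix $\chi^{j-i}Q(i,j)$ is diagonally dominant. Its principal minors, which are those of $Q$, are therefore nonnegative. Each nonzero minor of a tridiagonal matrix is a product of principal minors and off-diagonal entries. Hence all minors of $Q$ are nonnegative.

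The same is true of the matrix $J(n,i)=Q^n(0,i)$, $0\le n,i\le T$, by induction on the order of the minor. Consider rows $n_1<\dots<n_p$. Factoring out $Q^{n_1}$ and applying the Cauchy–Binet formula reduces the claim to the case $n_1=0$. Row 0 is $(1,0,\dots,0)$, so the minor is then zero or a minor of order $p-1$.

We finish with the variation-diminishing theorem [9, Chapter 3]. If all minors of $J$ are nonnegative, then $Jd$ has no more sign changes than $d$, zeros being ignored. If the numbers are equal and $Jd\ne0$, the first nonzero entries have the same sign. Applied to (23), this is the assertion. Q.E.D.

Theorem 1 covers the running example TLP 1 of [1], with the starting point used there, for every fixed increment.

### 5.2. Small Fixed Increments

**THEOREM 2.** *Let the densities be regular and $k_0\ne\theta$. There is $a_*>0$, depending on the densities and $k_0$, such that for every fixed increment $a<a_*$ the entire sequence $(z_n)_{n\ge0}$ is monotonic or single-peaked. If $b\ne\theta$, it has the shape of $Z$. If $b=\theta$, its shape is $(+)$ or $(+,-)$.*

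*Proof.* Fix $\Gamma>0$, and apply Theorem A1 to (11) with $U=|\beta|/\Gamma$ and $H=\pm\alpha$. For small $a$, it shows that once
$$|\beta_n|\le\Gamma|\alpha_n|\tag{24}$$
holds, it holds forever and $\alpha_n$ keeps its sign. For $Y$ large and then $a$ small, (12) shows that under (24) the slope $D_{n+m}$ is nonzero and has the sign of $-x_*\alpha_n$.

*Case 1: $b\ne0$.* Here $S'(0)\ne0$. By (10) we can choose $\Gamma$, independently of $a$, so that (24) holds at $n=0$. The slope then has constant sign from trial $m=n_Y$ on, and the Lemma completes this case.

*Case 2: $b=0$.* Take $\Gamma=1$. By (10), $\beta_0<-|\alpha_0|$. By (11), $\beta_n$ stays negative as long as (24) fails. During that period the second line of (12) gives, again for $Y$ large and $a$ small,
$$D_{n+m+1}<(1-\lambda a)D_{n+m}.$$
Once (24) holds, the slope is nonzero and of constant sign. So for every $n\ge m$, $D_n\le0$ implies $D_{n+1}<0$. By the Lemma, the curve increases up to trial $m+1$. Q.E.D.

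**EXAMPLE 1.** Let $f_0$ equal $0.4$ on $(-1,0)$ and $0.1$ on $(0,1)$. Let $f_1$ equal $0.05$ on $(-1,0)$ and $0.45$ on $(1,2)$. Both vanish elsewhere. These densities cross once, at $b=1$, and satisfy (22). The equal-error point is $\frac12$. Take $k_0=0$.

For $a=1$ there is a valley:
$$z_0=0.85,\qquad z_1=0.8425,\qquad z_2=0.844375 .$$
For every $a\le1$ we have $z_1-z_0=-0.0075a$, while $Z$ is strictly increasing. By (3), there is a valley for every sufficiently small $a$ as well. So the starting condition cannot be dropped from Theorem 1, nor regularity from Theorem 2.

The valley at $a=1$ survives small $L^1$ changes of the densities. Multiply both by a common smooth cutoff vanishing near the integers, add a small Gaussian pair of equal variances crossing at 1, and renormalize. The resulting densities are regular. So the smallness of $a$ cannot be dropped from Theorem 2 either.

### 5.3. Regularly Decreasing Increments

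**THEOREM 3.** *Let the densities be regular and $k_0\ne\theta$. Let the increments be given by (13), with a regular gain of index $r$. For all sufficiently small $\epsilon$, the entire sequence $(z_n)_{n\ge0}$ has the following shape.*

*(a) If $b=\theta$ or $r>\lambda$, it has the shape of $Z$.*

*(b) If $b\ne\theta$, $r<\lambda$ and $\kappa(r)\ne0$, it has the shape of $Z$ followed by the sign of $-\kappa(r)$, equal neighbors being merged. If this adds a turning point, that point occurs at*
$$y_n\sim\frac{\log(1/\epsilon)}{\lambda-r}\qquad(\epsilon\to0).$$

*Within cases (a) and (b), the curve therefore has a valley if, and only if,*
$$(k_0-\theta)(b-\theta)>0,\qquad r<\lambda,\qquad\kappa(r)<0 .$$

*Proof.* We choose first a small $\delta>0$, then a large $Y$, and last a small $\epsilon$. The Lemma deals with $n\le n_Y$.

As $\epsilon\to0$, we have $q_{n_Y}\to0$, and by (3) the value of $m_j$ at $n_Y$ tends to $(G_0h^j)(V(Y))$. Hence at trial $n_Y$,
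$$|m_j|\asymp e^{-j\lambda Y},\qquad m_2<0,\qquad s_n\asymp e^{-3\lambda Y}.\tag{25}$$
In each case below, (25) supplies the initial inequality $U\le\delta H$ required by Theorem A1.

*Case 1: $b\ne0$ and $r>\lambda$.* Fix $\mu$ with $\lambda<\mu<\min(r,2\lambda)$. Let $H=\pm m_1$, with the sign that makes it positive at $n_Y$, and put
$$U=\sum_{j\ge2}|m_j|+s_n+Kq_n .$$
Here $K\ge1+\sigma_2/(r-\mu)$ is large in terms of $\delta$ and is fixed before $Y$. By (14) and (18), while $H>0$,
$$\dot U\le-\mu U+o(U+H),\qquad \dot H\ge-\lambda H-\frac{|\sigma_1|}{K}U-o(U+H).$$
Theorem A1 gives $U\le\delta H$ and $H>0$ for all $n\ge n_Y$. By (16), $D=c_1m_1+O(\delta H)$. Since $c_1\neq0$, the slope has constant sign.

*Case 2: $b=0$.* We first show that $a_n\|m\|=o(q_n)$. By (15), $\|m\|$ is bounded. By (18), for large $y_n$,
$$\|m\|^{\displaystyle\cdot}\le-\tfrac34\lambda\|m\|+C(q_n+s_n).\tag{26}$$
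If $r>0$, then $a_n=O(q_n)$, and (26) gives $\|m\|=o(1)$.

If $r=0$, then (14), (26) and induction give $\|m\|=O(q_n+e^{-\lambda y_n/2})$. Also $\log(a_n/q_n)$ is bounded on bounded ranges of $y_n$ and changes by $o(a_n)$ per trial. Thus $a_ne^{-\lambda y_n/2}=o(q_n)$, and the claim follows in this case too.

Now put $H=-m_2$ and $U=\sum_{j\ge3}|m_j|+s_n+a_nq_n$. By (14) and (18),
$$\dot U\le-3\lambda U+o(q_n+s_n),\qquad \dot H=-2\lambda H+\sigma_2q_n+o(q_n+s_n).$$
Since $\sigma_2>0$, the terms in $q_n$ make a negative contribution to $\dot U-\delta\dot H$ when $Y$ is large. Theorem A1 gives $U\le\delta H$ and $H>0$ for all $n\ge n_Y$. Here $c_1=0$ and $c_2<0$, so (16) gives $D=|c_2|H+O(\delta H)>0$. This proves (a).

*Case 3: $b\ne0$, $r<\lambda$ and $\kappa(r)\ne0$.* Put
$$A=\tilde m_1,\qquad H=|A|+q_n,\qquad U=\sum_{j\ge2}|\tilde m_j|+s_n .$$
By (14) and (20), $\dot U\le-2\lambda U+o(U+H)$ and $\dot H\ge-\lambda H-o(U+H)$. Hence $U\le\delta H$ for all $n\ge n_Y$. With $X=|A|/q_n$, Eqs. (20) reduce to
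$$D=c_1A+Bq_n+O(\delta H),\tag{27}$$
$$\dot D+\lambda D=(\lambda-r)Bq_n+O(\delta H),\tag{28}$$
$$\dot X=-(\lambda-r)X+O(\delta)(1+X).\tag{29}$$

Let $X_*=|B/c_1|$. If $X_n\le2X_*$, then $H=O(q_n)$, and (28) gives $BD_{n+1}>(1-\lambda a_n)BD_n$. If $X_n>2X_*$, then (27) bounds $|D_n|$ below by a fixed multiple of $H_n$. Since $\dot D=O(H)$, the slope $D_{n+1}$ then has the sign of $D_n$. In both cases
$$BD_n\ge0\ \Longrightarrow\ BD_{n+1}>0 .$$

By (29), $X$ decays at the exponential rate $\lambda-r+O(\delta)$ in $y_n$ until it reaches $X_*/2$. At that point $BD>0$, by (27). So after $n_Y$ the slope changes sign once if $BD_{n_Y}<0$, and never otherwise. Since $B$ has the sign of $-\kappa(r)$, this is the stated shape.

A change of sign can occur only while $X_*/2<X\le2X_*$. For fixed $Y$ we have $X_{n_Y}\asymp1/\epsilon$. The change therefore occurs at
$$y_n=(1+O(\delta))\frac{\log(1/\epsilon)}{\lambda-r}+O_Y(1).$$
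Since $\delta$ is arbitrarily small, (b) follows. Q.E.D.

The valley is not exceptional. Equation (19) gives
$$\kappa(0)=\frac{2\,(f_0'f_1-f_0f_1')(\theta)}{\lambda},\tag{30}$$
which is negative whenever the likelihood ratio $f_1/f_0$ has positive derivative at $\theta$. For such regular densities, with $g=ct^{-\gamma}$, $0<\gamma<1$, and small $\epsilon$, every decreasing or single-peaked continuous curve acquires a valley in the discrete process.

### 5.4. Valleys at Every Scale and Infinitely Many Peaks

**THEOREM 4.** *Let the densities be regular.*

*(a) Let $g$ be a regular gain of index $r<\lambda$, with $\kappa(r)<0$, and let $S(k_0)\ge S(\theta)$. Then the learning curve for the increments (13) has a valley for every $\epsilon>0$.*

*(b) Suppose $\kappa(r_1)<0<\kappa(r_2)$ for some $r_1,r_2\in(0,\lambda)$. For every $k_0$ and every $a_0>0$ there are increments with $1/a_{n+1}-1/a_n\in\{r_1,r_2\}$ whose learning curve has infinitely many peaks. These increments decrease strictly, with $\sum a_n=\infty$ and $\sum a_n^2<\infty$.*

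*Proof.* (a) By (21), $z_n$ eventually increases strictly to $S(\theta)$. Hence $z_n<S(\theta)\le z_0$ for large $n$, and a fall must precede the final rise.

(b) If $1/a_{n+1}-1/a_n=r_i$ from some trial on, the increments come from the gain $1/(r_it)$, which has index $r_i$. By (21), the slope then eventually takes the sign of $-\kappa(r_i)$, whatever the earlier increments were.

Use $r_1$ until a positive slope occurs, then $r_2$ until a later negative slope occurs, and repeat. Since $D_n$ depends only on $a_0,\dots,a_n$, no later choice alters a sign already obtained. Q.E.D.

**EXAMPLE 2.** Let $\varphi$ be the standard normal density, and let
$$f_0(v)=\rho\,\varphi(v+\mu),\qquad f_1(v)=(1-\rho)\,\varphi(v-\mu),\qquad \mu>0,\quad \rho>\tfrac12 .$$
The case $\rho<\frac12$ is its mirror image. These densities are regular. Since $F(0)<0$, we have $\theta>0$.

Let $\Lambda$ be the normal hazard rate, which is strictly increasing. Then
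$$f_0(\theta)=R(\theta)\Lambda(\mu+\theta)>L(\theta)\Lambda(\mu-\theta)=f_1(\theta).$$
So $S'(\theta)>0$ and $\theta<b$. Furthermore $F''(\theta)=-\theta\lambda-\mu S'(\theta)<0$. By (19) and (30), $\kappa$ increases on $[0,\lambda)$ from a negative value to $+\infty$. Let $r_*$ be its zero.

For sufficiently small increments, Theorems 2 and 3 give the following shapes.

| Training procedure | $k_0<\theta$ | $\theta<k_0\le b$ | $k_0>b$ |
|---|---|---|---|
| Fixed increments; or $c/t$ with $1/c>\lambda$ | $(+)$ | $(-)$ | $(+,-)$ |
| $c/t$ with $r_*<1/c<\lambda$ | $(+,-)$ | $(-)$ | $(+,-)$ |
| $c/t$ with $1/c<r_*$; or $ct^{-\gamma}$ with $0<\gamma<1$ | $(+)$ | $(-,+)$ | $(+,-,+)$ |

The continuous theory predicts the first row in every case. By Theorem 4(a), the valley in the middle entry of the last row is present for every $\epsilon$. Theorem 4(b) applies for every $\mu>0$ and $\rho\neq\frac12$.

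## 6. CONCLUDING REMARKS AND SUMMARY

The learning shape theorem does not extend to all discrete TLPs. It does extend to fixed increments of any size when the observations are ordered and one kind of error is impossible at the start. It also extends to small fixed increments when the densities are regular and $k_0\ne\theta$.

Decreasing increments introduce a second effect. Fluctuations of the threshold shift the performance by an amount proportional to the current increment, and this shift fades as the increment shrinks. If it fades more slowly than the memory of $k_0$, it sets the final direction of the curve. The resulting turn occurs at a time $y$ of order $\log(1/\epsilon)$, so the continuous limit cannot see it.

Two problems are left open.

1. What is the shape in the borderline cases excluded from Theorem 3, namely $b\ne\theta$ with $r=\lambda$, or with $r<\lambda$ and $\kappa(r)=0$?
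2. How large may the increment be in Theorem 2? The proof does not supply a numerical bound.

## APPENDIX 1

**THEOREM A1.** *Let $0\le\mu_1<\mu_2$, $0<\delta\le1$, $0\le 2\xi<\delta(\mu_2-\mu_1)$, and $a_n\mu_2\le1$. Suppose that $H_n>0$, $0\le U_n\le\delta H_n$, $U_{n+1}\ge0$, and*
$$\dot U_n-\delta\dot H_n\le-\mu_2U_n+\delta\mu_1H_n+\xi(U_n+H_n).$$
*Then $U_{n+1}<\delta H_{n+1}$, and in particular $H_{n+1}>0$.*

*Proof.* Since $U_n+H_n\le2H_n$,
$$U_{n+1}-\delta H_{n+1}\le(1-a_n\mu_2)(U_n-\delta H_n)+a_n[2\xi-\delta(\mu_2-\mu_1)]H_n<0 .$$
Q.E.D.

The theorem is applied inductively, with $\delta=1$ in Section 3 and in Theorem 2. Its main hypothesis follows from the pair of inequalities
$$\dot U\le-\mu_2U+\tfrac\xi2(U+H),\qquad \dot H\ge-\mu_1H-\tfrac\xi2(U+H).$$

## APPENDIX 2

**THEOREM A2.** *For regular densities and a regular gain, (15) holds for every sufficiently large even $N$, uniformly for $\epsilon$ small in terms of $N$.*

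*Proof.* Let $N=2p$ and $W=\sinh^{2p}$. The number $\lambda_*=\inf_{x\ne0}F(x)\coth x$ is positive, and $FW'\ge2p\lambda_*W$. Taylor's formula gives
$$G_aW\le-2p\lambda_*W+C_pa\,(W+\sinh^{2p-2}x+a^{2p-2}).$$
By Young's inequality, $G_aW\le-p\lambda_*W+C_p'a^p$ for small $a$.

By (14) there is a constant $C_1$, independent of $p$, such that $a_{n+1}q_{n+1}\ge(1-C_1a_n)a_nq_n$. Take $p\ge M+1$ with $p\lambda_*\ge\max(4\lambda,C_1+1)$. Then $a_n^p=O(a_nq_n)$, so
$$E\,W(k_{n+1})\le(1-p\lambda_*a_n)\,E\,W(k_n)+Ca_n^2q_n .$$
Induction gives
$$E\,W(k_n)\le W(k_0)\,e^{-4\lambda y_n}+Ca_nq_n .$$
The same induction applies from a bounded random start, as required for (21). Q.E.D.
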